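\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\alg{\texttt{WFPO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\title{Federated Reinforcement Learning with Accuracy-Independent Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Reinforcement Learning (FRL), $N$ agents train one policy without exchanging trajectories. The \texttt{MFPO} algorithm of Yue, Hua, Chen, and Ren reaches squared gradient norm $\epsilon$ with $\tO(\epsilon^{-1})$ communication rounds and $\tO(HN^{-1}\epsilon^{-3/2})$ interactions per agent, where $H$ is the horizon. We show that, under the same assumptions, the number of rounds need not grow with the accuracy. Our algorithm, \alg{}, uses at most $2N+5$ rounds of $\tO(d)$-bit messages and $\tO(H\lceil dN^{-1}\epsilon^{-1}\rceil)$ interactions per agent, where $d$ is the number of policy parameters. It needs one exhaustive search over a local model. A polynomial-time variant has the same interaction cost and uses $\cO(\sqrt{N/\epsilon})$ rounds. We also prove a lower bound for arbitrary protocols with bounded messages. In polylogarithmic dimension the bounds match: with $n$ trajectories per agent and $R$ rounds, the best attainable accuracy is $\tilde\Theta(1/(n\min\{N,R\}))$.
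\end{abstract}

\section{Introduction}

\emph{Federated Reinforcement Learning} (FRL) divides the work of collecting experience among many agents, each of which keeps its trajectories to itself. It has two main costs: the actions that each agent takes in the environment, and the rounds of communication with the server. Yue et al.~\cite{yue} bound both. Assuming a smooth policy class and importance weights of bounded variance, their \texttt{MFPO} finds an $\epsilon$-stationary policy with $\tO(HN^{-1}\epsilon^{-3/2})$ interactions per agent and $\tO(\epsilon^{-1})$ rounds.

However, $\epsilon^{-1}$ rounds is also the cost of gradient descent with communication at every step. That cost is the product of a smoothness constant and an initial optimality gap, divided by $\epsilon$. Local data can reduce \emph{both} factors. An agent with $n$ trajectories can model the whole objective with an error of order $n^{-1/2}$, in value and in curvature. Minimizing the model leaves a gap of order $n^{-1/2}$, and afterwards only the curvature of the model's error forces communication. This suggests that about $1/(n\epsilon)$ rounds suffice. For $n$ of order $1/(N\epsilon)$, the accuracy cancels and about $N$ rounds remain.

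\textbf{Contributions.} This paper proves this tradeoff and shows that it is essentially optimal. We propose \emph{Warm-started Federated Policy Optimization} (\alg{}), which needs $\cO(\min\{N,\epsilon^{-1}\})$ rounds and $\tO(H\lceil dN^{-1}\epsilon^{-1}\rceil)$ interactions per agent. This improves both exponents of $\epsilon$ in \cite[Theorem 1]{yue}, at the price of a factor $d$ in interactions and one local search that is exponential in $d$. The result is one point of a tradeoff whose endpoint is the dimension-free bound of \cite{yue}. Without the search, the method runs in polynomial time and still improves both exponents. We then prove that a protocol with $R$ rounds of polynomial-size messages cannot reach accuracy below $\tilde\Omega(1/(n\min\{N,R\}))$. This holds in ordinary MDPs with fully observed trajectories, and it allows unlimited computation and data reuse.

\section{Related Work}

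Fan et al.~\cite{fan} obtain a speedup of $N^{2/3}$ for federated policy gradient. Yue et al.~\cite{yue} and Wang et al.~\cite{wang} obtain linear speedup, with about $N^{-1}\epsilon^{-3/2}$ trajectories per agent and $\epsilon^{-1}$ rounds. The latter work allows different environments across agents, which we do not. For one agent, Paczolay et al.~\cite{paczolay} reach $\epsilon^{-3/2}$ with no assumption on the importance weights, and give lower bounds in a model that hides states and actions. Montenegro et al.~\cite{montenegro} keep that assumption and reach $\tO(\epsilon^{-1})$ by reusing trajectories. The $\epsilon^{-1}$ sample rate for one agent is thus theirs. Our Lemma~\ref{lem:uniform} follows their combination of a covering argument with smoothly clipped weights~\cite{metelli}. Our question is how much communication it takes to divide this cost by $N$.

In distributed optimization, correcting a local model by a global gradient is the idea behind \texttt{DANE}~\cite{dane}, and starting from a local estimator is familiar in distributed inference~\cite{jordan}. For non-convex problems, \texttt{BVR-L-SGD}~\cite{murata} and \texttt{CE-LSGD}~\cite{patel} use similarity between machines to go below $\epsilon^{-1}$ rounds. Their round bounds at linear speedup still grow polynomially in $1/\epsilon$. Grid search before gradient descent is due to Vavasis~\cite{vavasis}. To our knowledge, no earlier FRL result for general smooth policies attains linear speedup at the $\epsilon^{-1}$ rate in an accuracy-independent number of rounds with $\tO(d)$-bit messages.

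Lower bounds for stationary points usually count oracle queries~\cite{carmon}. Hollender and Zampetakis~\cite{hz} use periodic tilings to obtain bounded hard functions. Ou et al.~\cite{ou} and Zhou et al.~\cite{zhou} recently showed that gradient descent has the optimal query exponent already in fixed dimension, the former by nesting hidden paths at several scales. Our construction also uses tiling and nested scales. Query bounds do not apply here, however, because each agent sees a noisy copy of the entire objective. To hide the path in that noise we draw on pointer chasing~\cite{nw} and on Shamir's hide-and-seek argument~\cite{shamir}.

\section{Federated Reinforcement Learning}

Consider a \emph{Markov Decision Process} (MDP) with states $\mathcal S$, actions $\mathcal A$, horizon $H$, rewards in $[0,R_{\max}]$, and discount $\gamma\in(0,1]$. A policy $\pi_\theta$, $\theta\in\bR^d$, induces a law $p(\cdot|\theta)$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. The objective to be minimized is
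\begin{align}
J(\theta)\doteq-\E_{\tau\sim p(\cdot|\theta)}[r(\tau)],\qquad r(\tau)\doteq\sum\nolimits_{h=1}^H\gamma^{h-1}r(s_h,a_h).
\end{align}

In FRL, $N$ agents interact with independent copies of this MDP. The server has no access to the environment. In one \emph{round}, the agents simultaneously upload one message each, and the server broadcasts a reply. After the last round the server outputs a parameter $\hat\theta$. An \emph{$(n,R,b)$-protocol} uses at most $n$ trajectories per agent, $R$ rounds, and $b$-bit uploads. It may be randomized, choose actions adaptively, and perform any computation. The policy class is known to all parties.

\section{WFPO: Warm-Started Federated Policy Optimization}

Fix a behavior policy $\pi_{\rm b}$, for example $\pi_0$. For a clipping level $B>0$, define
\begin{align}
w_\theta(\tau)\doteq\prod_{h=1}^H\frac{\pi_\theta(a_h|s_h)}{\pi_{\rm b}(a_h|s_h)},\qquad
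f_B(\theta;\tau)\doteq-\frac{r(\tau)\,w_\theta(\tau)}{1+w_\theta(\tau)/B}.
\end{align}
The algorithm uses a finite part $\cG$ of a lattice, and $[\theta]$ denotes $\theta$ rounded coordinatewise toward zero on that lattice. All numerical parameters are set in Section~\ref{sec:main}.

Agent 1 acts as the \emph{leader}. It draws $n_1$ trajectories from $\pi_{\rm b}$, takes the average of $f_{B_1}(\cdot;\tau)$ over them as its model $\hat J$, and starts from
\begin{align}
\theta_1\in\arg\min_{x\in\cG}\ \hat J(x)+\tfrac{\eta}{8}\|x\|.\label{eq:warm}
\end{align}
It then alternates between two phases.

\textbf{\emph{1) Local phase:}} The leader holds an \emph{anchor} $x\in\cG$ and an estimate $\bar u$ of $\nabla J(x)$. With $y_t\doteq[\theta_t]$, it computes
\begin{align}
v_t=\bar u+\nabla\hat J(y_t)-\nabla\hat J(x).\label{eq:direction}
\end{align}
If $\|v_t\|\le3\eta/4$, it uploads $y_t$ as the answer. Otherwise it takes a step of length $\alpha$ along $-v_t$.

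\textbf{\emph{2) Global phase:}} At $t=1$, and whenever $\|y_t-x\|>\rho$, the leader announces $y_t$ as the new anchor. Call the $k$-th anchor $x_k$. Each agent $i$ forms an estimate $u_i$ of $\nabla J(x_k)$, rounds it to $(\eta/(32\sqrt d))\mathbb Z^d$, and uploads it. The server returns the average $\bar u$. This takes two rounds. One of the following options is used throughout.
\begin{itemize}
\item \emph{Stored data.} Each agent draws $n_2$ trajectories from $\pi_{\rm b}$ once, and $u_i$ is the average of $\nabla f_{B_2}(x_k;\tau)$ over them.
\item \emph{Fresh data} (the recursive estimator of \cite{spider,xu}). Let $f^{(k)}(\theta;\tau)\doteq-r(\tau)p(\tau|\theta)/p(\tau|x_k)$. If $Q$ divides $k-1$, then $u_i$ is reset to the average of $\nabla f^{(k)}(x_k;\tau)$ over $QD$ new trajectories from $\pi_{x_k}$. Otherwise the agent draws $D$ such trajectories and adds to $u_i$ the average of $\nabla f^{(k)}(x_k;\tau)-\nabla f^{(k)}(x_{k-1};\tau)$.
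\end{itemize}

Alg.~\ref{alg:main} collects these steps. To enforce its budgets on every run, it aborts with output $0$ if $y_t\notin\cG$, if $t>8\kappa+1$, or if more than $M+2$ global phases are requested.

\begin{algorithm}[ht]
The leader builds $\hat J$ and computes $\theta_1$ by \eqref{eq:warm}\;
\For{$t=1,2,\dots$}{
$y_t\leftarrow[\theta_t]$\;
\If{$t=1$ or $\|y_t-x\|>\rho$}{
$x\leftarrow y_t$; run a global phase to obtain $\bar u$\;}
Compute $v_t$ by \eqref{eq:direction}\;
\lIf{$\|v_t\|\le3\eta/4$}{\Return $y_t$}
$\theta_{t+1}\leftarrow\theta_t-\alpha v_t/\|v_t\|$\;
}
\caption{\alg{}}\label{alg:main}
\end{algorithm}

\section{Theoretical Analysis}

We list the assumptions, state the upper and lower bounds, and then prove them in that order.

\subsection{Notations and Assumptions}

\begin{definition}
A parameter $\theta$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) if $\|\nabla J(\theta)\|^2\le\epsilon$.
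\end{definition}

\begin{assumption}\label{as:policy}
For all $\theta,s,a$, we have $\|\nabla_\theta\log\pi_\theta(a|s)\|\le\beta_1$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le\beta_2$.
\end{assumption}

\begin{assumption}\label{as:weights}
Every $\pi_\theta$ is absolutely continuous with respect to $\pi_{\rm b}$, and $\E_{\tau\sim\pi_{\rm b}}[w_\theta(\tau)^2]\le W$ for all $\theta\in\bR^d$.
\end{assumption}

Assumption~\ref{as:policy} is Assumption 1 of \cite{yue}. Assumption 2 of \cite{yue} bounds the variance of the importance weight by $\sigma_w^2$ for \emph{all} pairs of parameters. It implies ours with $\pi_{\rm b}=\pi_0$ and $W=1+\sigma_w^2$. Ours also holds for every policy class on a finite action set, with uniform $\pi_{\rm b}$ and $W=|\mathcal A|^H$.

Define
\[
V\doteq R_{\max}\sum\nolimits_{h=1}^H\gamma^{h-1},\qquad L\doteq V(H^2\beta_1^2+H\beta_2),
\]
so that $VH\beta_1\le\sqrt{VL}$. Since $w_{\theta'}\le e^{H\beta_1\|\theta'-\theta\|}w_\theta$, we may differentiate $J=-\E_{\pi_{\rm b}}[rw_\theta]$ twice under the expectation. As $\E_{\pi_{\rm b}}[w_\theta]=1$, this gives
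\begin{align}
-V\le J\le0,\qquad\|\nabla J\|\le\sqrt{VL},\qquad\|\nabla^2J\|\le L.\label{eq:regular}
\end{align}
Bounds written in terms of $\epsilon$ treat $V,L,W$ as constants, as \cite{yue} does. Elsewhere $\cO(\cdot)$ hides only absolute constants. A tilde also hides logarithmic factors.

\subsection{Main Results}\label{sec:main}

Let $\kappa\doteq\lceil VL/\epsilon\rceil$, let $\delta\in(0,1)$, and choose an integer $1\le M\le128\kappa$. Set
\begin{gather*}
\eta\doteq\sqrt{\frac{VL}{\kappa}}\le\sqrt\epsilon,\quad
\omega\doteq\sqrt{\frac{M}{128\kappa}},\quad
\alpha\doteq\frac{\eta}{2L},\quad
\rho\doteq\frac{\eta}{8L\omega}=\sqrt{\frac{2V}{LM}},\quad
\xi\doteq\frac{\eta}{32L},\\
\cG\doteq\big\{x\in(\xi/\sqrt d)\mathbb Z^d:\|x\|\le16V/\eta\big\},\qquad
\Lambda\doteq\ln\big(12\cdot5^d|\cG|^2/\delta\big),\\
B_1\doteq\frac{14W}{\omega},\quad n_1\doteq\Big\lceil\frac{196W\Lambda}{\omega^2}\Big\rceil,\quad
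B_2\doteq224W\sqrt\kappa,\quad n_2\doteq\Big\lceil\frac{224^2W\Lambda\kappa}{N}\Big\rceil,\\
Q\doteq\lceil\sqrt M\rceil,\qquad D\doteq\Big\lceil\frac{C_0\kappa\ln(12M/\delta)}{NQ}\Big\rceil,
\end{gather*}
where $C_0$ is a large absolute constant. Since $|\cG|\le(1+1024\kappa\sqrt d)^d$, we have $\Lambda=\cO(d\log(2d\kappa)+\log(1/\delta))$. In the extreme case $M=128\kappa$, the leader draws no data for its model and uses $\hat J\equiv-V/2$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:policy} and \ref{as:weights}, \alg{} returns an $\epsilon$-FOSP with probability at least $1-\delta$. It uses at most $2M+5$ rounds, with uploads of $\cO(d\log(2dW\kappa))$ bits. With the cheaper of the two options, the number of trajectories per agent is
\begin{align}
\cO\bigg(\frac{W\Lambda\kappa}{M}\,\mathbf 1\{M<128\kappa\}+\min\Big\{1+\frac{W\Lambda\kappa}{N},\ M+\frac{\sqrt M\,\kappa\ln(12M/\delta)}{N}\Big\}\bigg).\label{eq:samples}
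\end{align}
In particular, $M=\min\{N,128\kappa\}$ gives at most $2N+5$ rounds and $\tO(H\lceil dN^{-1}\epsilon^{-1}\rceil)$ interactions per agent.

With stored data, one may replace \eqref{eq:warm} by $\theta_1=0$ and drop the cap on global phases. The interaction cost is unchanged, and with probability at least $1-\delta$ an $\epsilon$-FOSP is returned within $3+2\sqrt{128\kappa M}$ rounds.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $N,n,R,b\ge1$, $m\doteq\lceil C\log_2(2NRb)\rceil$, and $d\ge10m^2$. There are a policy class on $\bR^d$ and a family of finite MDPs such that every $(n,R,b)$-protocol satisfies, on some MDP of the family,
\begin{align}
\Pr\bigg[\|\nabla J(\hat\theta)\|^2\ge\frac{m^{-C}}{n\min\{N,R\}}\bigg]\ge\frac13.
\end{align}
The instances have two actions, $H=R_{\max}=\beta_1=1$, and $\beta_2=2$. All importance weights between policies of the class are at most $3$.
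\end{theorem}

\noindent\textbf{\emph{Remarks.}} At $M=128\kappa$, Theorem~\ref{thm:upper} gives $\cO(\epsilon^{-1})$ rounds and $\tO(N^{-1}\epsilon^{-3/2}+\epsilon^{-1})$ trajectories, with no dependence on $d$. This is the guarantee of \cite{yue}, whose algorithm also draws at least one trajectory per round. For the same trajectory budget and any $d$, taking $M=\min\{128\kappa,\lceil W\Lambda N/\sqrt\kappa\rceil\}$ reduces the rounds to $\tO(\min\{\epsilon^{-1},1+dN\sqrt\epsilon\})$. A guarantee in expectation follows from \eqref{eq:regular}: with $\delta=1/(2\kappa)$ we get $\E\|\nabla J(\hat\theta)\|^2\le2\epsilon$.

The search \eqref{eq:warm} evaluates $\hat J$ at $|\cG|$ points, but it needs no communication or further interaction. Everything else takes $\cO(\kappa)$ passes over the data. The variant without the search therefore runs in polynomial time, and for $M=\min\{N,128\kappa\}$ it uses $\cO(\sqrt{N/\epsilon})$ rounds.

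For $R\ge7$, the stored-data option reaches accuracy $\tO(d/(n\min\{N,R\}))$. Theorem~\ref{thm:lower} matches this up to the factor $d$ and logarithms. In particular, the two bounds agree up to logarithms when $d\ge10m^2$ is polylogarithmic and the messages have polynomial size. In that regime, an $N$-fold speedup of the $\epsilon^{-1}$ rate takes $\tilde\Theta(N)$ rounds for every $N\le1/\epsilon$.

\subsection{Detailed Proofs}

\subsubsection{The upper bound}

We first show that clipped averages approximate $J$ on the whole grid.

\begin{lemma}\label{lem:uniform}
Let $0<s\le1$ and $B=14W/s$. Let $\bar f$ be the average of $f_B$ over $k\ge196W\Lambda/s^2$ independent trajectories from $\pi_{\rm b}$, and let $E\doteq\bar f-J$. With probability at least $1-\delta/2$, for all $x,y\in\cG$,
\begin{align}
|E(x)|\le\frac{sV}{2},\qquad\|\nabla E(x)\|\le s\sqrt{VL},\qquad\|\nabla E(x)-\nabla E(y)\|\le sL\|x-y\|.\label{eq:uniform}
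\end{align}
\end{lemma}
\begin{proof}
Write $z=w/B$. The clipped weight and its first two derivatives with respect to $\log w$ are
\[
\frac{w}{1+z},\qquad\frac{w}{(1+z)^2},\qquad\frac{w(1-z)}{(1+z)^3}.
\]
Each has absolute value at most $\min\{w,B\}$ and differs from $w$ by at most $4w^2/B$. Put $(c_0,c_1,c_2)=(V,\sqrt{VL},L)$. By the chain rule and Assumption~\ref{as:policy}, for $j=0,1,2$,
\begin{align}
\|\nabla^jf_B\|\le c_j\min\{w_\theta,B\},\qquad\|\E\nabla^jf_B-\nabla^jJ\|\le4c_jW/B.\label{eq:clip}
\end{align}
Fix a unit vector $e$. Let $Y$ be one of $f_B(x)$, $\langle e,\nabla f_B(x)\rangle$, and $\langle e,\nabla f_B(x)-\nabla f_B(y)\rangle$, and let $c$ be $V$, $\sqrt{VL}$, and $L\|x-y\|$, respectively. Then $|Y|\le cB$ and $\E Y^2\le c^2W$, and $\E Y$ is within $4cW/B$ of the corresponding quantity for $J$. In the third case this follows by integrating the Hessian along the segment and applying Jensen's inequality.

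By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ the total error of the sample mean is at most
\[
c\sqrt{\frac{2W\Lambda}{k}}+\frac{4cB\Lambda}{3k}+\frac{4cW}{B}\le\frac{cs}{14}\Big(\sqrt2+\frac43+4\Big)\le\frac{cs}{2}.
\]
Let $e$ range over a $1/2$-net of the unit sphere of size at most $5^d$. The norm of a vector is at most twice its largest inner product with the net. A union bound over at most $3\cdot5^d|\cG|^2$ events finishes the proof.
\end{proof}

Call $\hat J$ \emph{accurate} if $E=\hat J-J$ satisfies the first and third bounds of \eqref{eq:uniform} with $s=\omega$. This has probability at least $1-\delta/2$. For $M=128\kappa$ it always holds, by \eqref{eq:regular}. Next we control the global phase.

\begin{lemma}\label{lem:global}
Under either option, with probability at least $1-\delta/2$, every global phase returns $\bar u$ with $\|\bar u-\nabla J(x_k)\|\le3\eta/32$. On every run, $\|u_i\|=\cO(W\kappa\eta)$.
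\end{lemma}
\begin{proof}
Rounding contributes at most $\eta/32$, so it suffices to bound the error of $N^{-1}\sum_iu_i$ by $\eta/16$. For stored data, apply Lemma~\ref{lem:uniform} to the $Nn_2$ pooled trajectories with $s=1/(16\sqrt\kappa)$. The bound on $\|u_i\|$ follows from \eqref{eq:clip}.

For fresh data, consecutive anchors are at distance at most $\rho+\alpha+2\xi\le6\rho$. On the segment between them, $p(\tau|\theta)/p(\tau|x_k)\le e^{6H\beta_1\rho}\le e^9$. Hence
\[
\|\nabla f^{(k)}(x_k;\tau)\|\le\sqrt{VL},\qquad
\|\nabla f^{(k)}(x_k;\tau)-\nabla f^{(k)}(x_{k-1};\tau)\|\le6e^9L\rho=\cO\big(\sqrt{VL/M}\big).
\]
In particular, $\|u_i\|=\cO(\sqrt{VL})=\cO(\sqrt\kappa\,\eta)$. Given the past, these two vectors have means $\nabla J(x_k)$ and $\nabla J(x_k)-\nabla J(x_{k-1})$. The error in phase $k$ is thus a sum of martingale differences, one for each trajectory since the last reset. We set the differences to zero after termination. Their norms have deterministic bounds $b_j$ with
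\[
\sum\nolimits_jb_j^2=\cO\Big(\frac{VL}{NQD}+\frac{QVL}{MND}\Big)=\cO\Big(\frac{\kappa\eta^2}{NQD}\Big).
\]
In a Hilbert space, such a sum has norm at least $t$ with probability at most $2\exp(-t^2/(2\sum_jb_j^2))$ \cite[Theorem 3.5]{pinelis}. For $t=\eta/16$ and $C_0$ large, this is at most $\delta/(6M)$. There are at most $M+2\le3M$ phases.
\end{proof}

We measure progress by $\Phi(\theta)\doteq J(\theta)+\frac\eta8\|\theta\|$, whose second term keeps the iterates within the range of the grid. The function $\Phi$ is coercive, and we denote its minimum by $\Phi^*$.

\begin{lemma}\label{lem:warm}
If $\hat J$ is accurate, the point \eqref{eq:warm} satisfies $\Phi(\theta_1)\le V$ and $\Phi(\theta_1)-\Phi^*\le\omega V+\eta^2/(128L)$.
\end{lemma}
\begin{proof}
Accuracy gives $\Phi(\theta_1)\le\min_\cG\Phi+\omega V$. The first claim follows from $\Phi(0)\le0$. A minimizer $\theta^*$ of $\Phi$ has $\|\theta^*\|\le8V/\eta$ and $\|\nabla J(\theta^*)\|\le\eta/8$. Rounding moves it by at most $\xi$ and does not increase its norm. So $[\theta^*]\in\cG$, and
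\[
\Phi([\theta^*])\le\Phi^*+\xi\eta/8+L\xi^2/2\le\Phi^*+\eta^2/(128L).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
Suppose that $\hat J$ is accurate, the event of Lemma~\ref{lem:global} holds, and $\Phi(\theta_1)\le V$. Then every $y_t$ lies in $\cG$, at most $8\kappa$ steps are taken, and at most $1+128L\omega(\Phi(\theta_1)-\Phi^*)/\eta^2$ global phases are requested. A point that passes the stopping test is an $\epsilon$-FOSP.
\end{lemma}
\begin{proof}
Assume inductively that $\Phi(\theta_t)\le V$. Then $\|\theta_t\|\le16V/\eta$, so $y_t\in\cG$. When $v_t$ is computed, $\|y_t-x\|\le\rho$. Therefore
\[
\|v_t-\nabla J(y_t)\|\le\frac{3\eta}{32}+\omega L\rho=\frac{7\eta}{32},\qquad
\|v_t-\nabla J(\theta_t)\|\le\frac{7\eta}{32}+L\xi=\frac\eta4.
\]
If the test passes, then $\|\nabla J(y_t)\|\le\eta$. Otherwise $\langle\nabla J(\theta_t),v_t/\|v_t\|\rangle\ge\eta/2$, and smoothness gives
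\begin{align}
J(\theta_{t+1})\le J(\theta_t)-\frac{\alpha\eta}{4},\qquad\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac{\alpha\eta}{8}.\label{eq:descent}
\end{align}
This continues the induction. Since $\alpha\eta/4=V/(8\kappa)$, there are at most $8\kappa$ steps.

Between two consecutive requests, the iterates travel at least $\rho-2\xi\ge\rho/2$. By \eqref{eq:descent}, $\Phi$ falls by at least $\eta/8$ per unit of path length. It therefore falls by at least $\rho\eta/16=\eta^2/(128L\omega)$ between requests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-\delta$, the hypotheses of Lemmas \ref{lem:warm} and \ref{lem:descent} hold. The number of requests is then at most
\[
1+128\kappa\omega^2+\omega\le M+2,
\]
so the algorithm does not abort and returns an $\epsilon$-FOSP. Each global phase takes two rounds, and the answer takes one more. The message length follows from the bounds on $|\cG|$ and $\|u_i\|$.

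An agent draws at most $n_1+n_2$ trajectories with stored data, and $n_1+\cO(MD)$ with fresh data. The term $n_1$ is absent when $M=128\kappa$. This proves \eqref{eq:samples}.

Finally, if $\theta_1=0$, then $\Phi(\theta_1)\le0$ and $\Phi(\theta_1)-\Phi^*\le V$. Lemma~\ref{lem:descent} then allows at most $1+128\kappa\omega=1+\sqrt{128\kappa M}$ phases.
\end{proof}

\subsubsection{The lower bound}

This part is independent of the preceding one and reuses some letters. We build a function whose approximate stationary points all reveal the last key in a sequence of more than $R$ secret keys. We then show that a protocol learns essentially one key per round. By the choice of $C$, we may assume that $m$ is large.

Let $\ell\ge1$ be the least integer with $T\doteq2^{\ell+1}-1>R$. Then $T\le3R$ and $\ell\le m$. Take the complete binary tree with $T$ nodes, with leaves at height $0$. The children of $v$ are $v0$ and $v1$. Each node has a \emph{key} $\zeta_v\in\{\pm1\}^m$. Put
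\[
a\doteq\frac1{20m^2},\qquad\iota\doteq\frac1{2000m^3},\qquad S_j\doteq(2+2/m)^{j-\ell}.
\]
Then $1/(6R)\le S_0\le S_j\le1$ and $S_j\le3S_{j-1}$.

The variables of \emph{level} $j\in\{0,\dots,\ell\}$ are two registers $z_{j,0},z_{j,1}\in[-1,1]^m$ and, for $j\ge1$, a switch $c_j\in[-1,1]$. Together they form $x\in[-1,1]^{d_0}$ with $d_0\le5m^2$. A node $v$ of height $j$ uses the register $z_v\doteq z_{j,1}$ if it is a right child, and $z_v\doteq z_{j,0}$ otherwise. Its \emph{gate} and \emph{hint} are
\[
g_v\doteq\prod_{k=1}^m(\zeta_{v,k}z_{v,k})_+^3,\qquad h_v\doteq\frac1{2m}\sum_{k=1}^m(1+\zeta_{v,k}z_{v,k}).
\]
Both lie in $[0,1]$. Their derivatives with respect to $\zeta_{v,k}z_{v,k}$ are at least $3g_v$ and exactly $1/(2m)$, respectively. We call $v$ \emph{set} if $\zeta_{v,k}z_{v,k}>1-a$ for all $k$. A set node has $g_v\ge1-3ma$.

Fix a $C^2$ function $\sigma$ that equals $0$ on $[-1,-1+a]$ and $1$ on $[1-a,1]$, with $0\le\sigma'\le(1+2a)/2$ and $|\sigma''|=\cO(1/a)$. A trapezoidal $\sigma'$ achieves this. Write $\bar c_j=(1+c_j)/2$. For a leaf, let $G_v\doteq S_0h_v$. For a node of height $j\ge1$, with $S=S_{j-1}$, let
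\begin{align}
G_v\doteq(1-\sigma(c_j))G_{v0}+g_{v0}\Big[\big(1+\tfrac1m\big)S\bar c_j+\sigma(c_j)\big(G_{v1}+\tfrac Sm\,g_{v1}h_v\big)\Big].\label{eq:tree}
\end{align}
By induction, $0\le G_v\le S_j$. Finally, let
\[
G\doteq G_{\rm root}-\frac1{8m}\sum\nolimits_{j=1}^\ell S_{j-1}\bar c_j.
\]
Informally, ascent on $G_v$ solves the left subtree, turns the switch, solves the right subtree with the same lower registers, and then follows the hint to $\zeta_v$.

Call $x$ \emph{movable} if some coordinate $k$, of level $j$, and some sign $\varsigma$ satisfy
\[
\varsigma x_k\le1-a\quad\text{and}\quad\varsigma\,\partial_kG(x)\ge\iota S_j.
\]

\begin{lemma}\label{lem:movable}
If $x$ is not movable, then the root is set.
\end{lemma}
\begin{proof}
Call $v$ \emph{active} if every proper ancestor $v'$, of height $i$, satisfies the following. If $v$ is in the subtree of $v'0$, then $\sigma(c_i)=0$. If $v$ is in the subtree of $v'1$, then $\sigma(c_i)=1$ and $v'0$ is set. The root is active. We show by induction on the height $j$ that every active node $v$ is set.

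Regard $G$ as a function of $z_v$, the switches of levels at most $j$, and the registers of levels below $j$. By \eqref{eq:tree},
\[
G=UG_v+\beta g_v-\frac1{8m}\sum\nolimits_{i\le j}S_{i-1}\bar c_i+\text{const}.
\]
Here $\beta\ge0$, and $U$ is a product of at most $\ell$ gates of set nodes, so $1/2\le U\le1$. If $v$ is a leaf, the derivative of $G$ with respect to each $\zeta_{v,k}z_{v,k}$ is at least $S_0/(4m)$. Since $x$ is not movable, $v$ is set.

Now let $j\ge1$, $S=S_{j-1}$, and $A=G_{v1}+\frac Smg_{v1}h_v\in[0,(1+\frac1m)S]$. Then
\begin{align}
\partial_{c_j}G=U\Big[\big(1+\tfrac1m\big)\tfrac S2\,g_{v0}+\sigma'(c_j)(g_{v0}A-G_{v0})\Big]-\frac{S}{16m}.\label{eq:switch}
\end{align}

\emph{The left child is set.} If $c_j<-1+a$, then $v0$ is active and induction applies. Otherwise, since $x$ is not movable, $\partial_{c_j}G>-3\iota S$. The bracket in \eqref{eq:switch} is at most $2Sg_{v0}$, so $g_{v0}\ge1/(64m)$. The register $z_{v0}$ enters $G_v$ only through $g_{v0}$ and $h_{v0}$, both with nonnegative coefficients. As $\bar c_j\ge a/2$, the derivative of $G$ with respect to each $\zeta_{v0,k}z_{v0,k}$ is at least
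\[
\frac12\cdot\frac{3}{64m}\cdot\frac{Sa}{2}\ge\iota S.
\]
Hence $v0$ is set.

\emph{The switch is on.} Substituting $g_{v0}\ge1-3ma$ and $G_{v0}\le S$ in \eqref{eq:switch} gives
\[
\partial_{c_j}G\ge\frac{US}{2}\Big[(1-3ma)\big(1+\tfrac1m\big)-(1+2a)\Big]-\frac S{16m}\ge\frac S{16m}\ge\iota S_j,
\]
because the bracket is at least $1/m-8ma\ge1/(2m)$. So $c_j>1-a$ and $\sigma(c_j)=1$.

\emph{The node is set.} The child $v1$ is now active, hence set. The derivative of $G$ with respect to each $\zeta_{v,k}z_{v,k}$ is at least $Ug_{v0}g_{v1}S/(2m^2)\ge S/(16m^2)\ge\iota S_j$. Thus $v$ is set.
\end{proof}

To hide $G$ in sampling noise, we write it as a sum of known functions selected by the keys. Let $\Pi_v$ be the product, over the proper ancestors of $v$, of $1-\sigma(c_i)$ at left turns and $\sigma(c_i)$ at right turns. Let $U_v$ be the product of $g_{v'0}$ over the ancestors $v'$ at which the path turns right. Unrolling \eqref{eq:tree} expresses $G_{\rm root}$ as the sum of the following \emph{terms}:
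\begin{align}
&\Pi_vU_v\,\frac{S_0}{2m}(1+\zeta_{v,k}z_{v,k})&&(v\text{ a leaf},\ 1\le k\le m),\label{eq:t1}\\
&\Pi_vU_v\,\sigma(c_j)g_{v0}g_{v1}\frac{S_{j-1}}{2m^2}(1+\zeta_{v,k}z_{v,k})&&(v\text{ of height }j\ge1,\ 1\le k\le m),\label{eq:t2}\\
&\Pi_vU_v\,g_{v0}\big(1+\tfrac1m\big)S_{j-1}\bar c_j&&(v\text{ of height }j\ge1).\label{eq:t3}
\end{align}
A \emph{cell} $e$ consists of a term, a guess for the key of each of its gates, and a guess for its bit $\zeta_{v,k}$ if it has one. Let $\phi_e$ be the term evaluated with these guesses. Neither the set $\mathcal E$ of cells nor the functions $\phi_e$ depend on $\zeta$. If $\cT(\zeta)$ is the set of cells whose guesses are all correct, then $G_{\rm root}=\sum_{e\in\cT(\zeta)}\phi_e$.

Number the nodes $1,\dots,T$ in post-order, so that the root is $T$. The \emph{layer} of a term, and of its cells, is the largest node whose gate occurs in it, or $0$ if it has no gate. Terms \eqref{eq:t1} and \eqref{eq:t2} of node $t+1$ have layer $t$, and term \eqref{eq:t3} has layer $v0$. Divide each layer $t\ge1$ into $2^m$ \emph{blocks} according to the guess for $\zeta_t$. We obtain the following property.
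\begin{itemize}
\item[(P)] Each layer $t\in\{0,\dots,T-1\}$ contains at most $m+1$ cells of $\cT(\zeta)$. They are determined by $\zeta_1,\dots,\zeta_{t+1}$. For $t\ge1$ they all lie in block $\zeta_t$.
\end{itemize}

A bounded function on $\bR^d$ has approximate stationary points arbitrarily far from the origin. The next lemma extends $G$ so that all of them reveal the last key.

\begin{lemma}\label{lem:extend}
There are $C^2$ functions $\varphi_0$ and $(\varphi_e)_{e\in\mathcal E}$ on $\bR^d$, a number $K=m^{\cO(1)}$, and a map $\mathrm{dec}:\bR^d\to\{\pm1\}^m$, all independent of $\zeta$, such that
\begin{align}
\|\nabla^k\varphi_0(\theta)\|+\sum\nolimits_{e\in\mathcal E}\|\nabla^k\varphi_e(\theta)\|\le K\qquad(k=0,1,2;\ \theta\in\bR^d).\label{eq:overlap}
\end{align}
Moreover, $F_\zeta\doteq\varphi_0+\sum_{e\in\cT(\zeta)}\varphi_e$ satisfies $\|\nabla F_\zeta(\theta)\|\ge\iota/\sqrt{6R}$ whenever $\mathrm{dec}(\theta)\ne\zeta_T$.
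\end{lemma}
\begin{proof}
We may take $d=2d_0-1$ and ignore any further coordinates.

\emph{Rescaling.} Let $\chi$ be an odd $C^2$ function with $\chi(t)=t$ on $[0,1-a/2]$, $|\chi|\le1$, $0\le\chi'\le1$, and $|\chi''|=\cO(1/a)$. Write $j(k)$ for the level of coordinate $k$. For $y\in\bR^{d_0}$, put $t_k=y_k/\sqrt{S_{j(k)}}$ and $x_k(y)=\chi(t_k)$, and define
\[
\tilde G(y)\doteq G(x(y))-\sum\nolimits_kS_{j(k)}\,|t_k-\chi(t_k)|.
\]
This function is $C^2$, because $t-\chi(t)$ vanishes near $0$ and does not change sign on either half-line.

Suppose that $x(y)$ is movable through coordinate $k$ and sign $\varsigma$. Then $\varsigma t_k\le1-a$, so either $\chi'(t_k)=1$ or $\varsigma t_k<0$. In both cases,
\[
\varsigma\,\partial_{t_k}\tilde G=\chi'(t_k)\,\varsigma\,\partial_kG+(1-\chi'(t_k))S_{j(k)}\ge\iota S_{j(k)}.
\]
Consequently,
\begin{align}
\varsigma y_k\le1\quad\text{and}\quad\varsigma\,\partial_{y_k}\tilde G\ge\iota\sqrt{S_0}\ge\iota/\sqrt{6R}.\label{eq:inward}
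\end{align}

\emph{Bounded overlap.} Let $\partial$ be any partial derivative in $y$ of order $0$, $1$, or $2$. We claim that $\sum_e|\partial(\phi_e\circ x)|\le m^{\cO(1)}$ everywhere.

A gate and its first two derivatives vanish unless the guessed key is the sign pattern of its register. So at most two cells of each term contribute at a given point. For fixed $j$, the sum over nodes $v$ of height $j$ of the absolute value of an $x$-derivative of $\Pi_v$ factors over the switches. An undifferentiated switch contributes $\sigma+(1-\sigma)=1$, and each of the at most two others contributes $m^{\cO(1)}$. The rest of a term of height $j$, and its $x$-derivatives up to order two, are bounded by $S_jm^{\cO(1)}$.

Such a term involves only levels at least $\max\{j-1,0\}$. Passing from $x$-derivatives to $y$-derivatives thus costs a factor of at most $m^{\cO(1)}/S_j$, which cancels the factor $S_j$. Summing over the at most $m+1$ heights and $m+1$ terms per node proves the claim. The two penalty sums in $\tilde G$ do not depend on $\zeta$, and they obey the same bound on $[-3,3]^{d_0}$.

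\emph{Tiling.} Let $\Xi:\bR^d\to[0,1]$ be a product of fixed smooth one-dimensional cutoffs, equal to $1$ on $[-2,2]^d$ and to $0$ outside $[-3,3]^d$. Choose $K_0=m^{\cO(1)}$ to bound all first partial derivatives of $\Xi(y)\tilde G(y_I)$, for every $\zeta$ and every set $I$ of $d_0$ coordinates. Fix a smooth even function $\psi$ with $\psi(t+8)=-\psi(t)$ such that $\psi'=0$ on $[0,1]$, $\psi'\le0$ on $[1,2]$, and $\psi'=-1$ on $[2,4]$.

For each $p\in\mathbb Z^d$, the pigeonhole principle gives a set $I_p$ of $d_0$ coordinates on which $p$ has a common parity $o_p$. For $\theta=8p+y$ with $y\in[-4,4)^d$, define
\[
F_\zeta(\theta)\doteq(K_0+1)\sum\nolimits_k\psi(\theta_k)+(-1)^{o_p}\,\Xi(y)\,\tilde G(y_{I_p}).
\]
Let $\varphi_e(\theta)\doteq(-1)^{o_p}\Xi(y)\phi_e(x(y_{I_p}))$, and collect the remaining, key-free part of $F_\zeta$ in $\varphi_0$. These functions are $C^2$ and satisfy \eqref{eq:overlap}. Let $\mathrm{dec}(\theta)$ be the sign pattern of the root register in $x(y_{I_p})$, with zeros read as $+1$.

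If some $|y_k|\ge2$, then $|\partial_kF_\zeta(\theta)|\ge1$. Otherwise $\Xi=1$ near $y$, and for $k\in I_p$,
\[
(-1)^{o_p}\partial_kF_\zeta(\theta)=(K_0+1)\psi'(y_k)+\partial_{y_k}\tilde G(y_{I_p}).
\]
If $\mathrm{dec}(\theta)\ne\zeta_T$, the root is not set. Lemma~\ref{lem:movable} then supplies $k$ and $\varsigma$ satisfying \eqref{eq:inward}. Since $-2<\varsigma y_k\le1$, we have $\varsigma\psi'(y_k)\ge0$. Thus $|\partial_kF_\zeta(\theta)|\ge\iota/\sqrt{6R}$.
\end{proof}

Any finite family of functions satisfying \eqref{eq:overlap} yields MDPs as follows. Let $H=1$, $\mathcal S=\{\pm1\}^{\mathcal E}$, and $\mathcal A=\{0,1\}$, with the reward equal to the action. For $\lambda\in(0,1)$, set
\begin{align}
\pi_\theta(1|s)\doteq\frac12+\frac1{4K}\Big(\lambda\varphi_0(\theta)+\sum\nolimits_es_e\varphi_e(\theta)\Big)\in\Big[\frac14,\frac34\Big].\label{eq:policy}
\end{align}
The first two derivatives of $\pi_\theta$ have norm at most $1/4$. So Assumption~\ref{as:policy} holds with $\beta_1=1$ and $\beta_2=2$, and all importance weights are at most $3$. For $\cT\subseteq\mathcal E$, let the initial state have independent coordinates, with mean $\lambda$ on $\cT$ and mean $0$ elsewhere. Then
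\begin{align}
J=-\frac12-\frac{\lambda}{4K}\Big(\varphi_0+\sum\nolimits_{e\in\cT}\varphi_e\Big).\label{eq:hardJ}
\end{align}
Actions reveal nothing about $\cT$. We may therefore give each agent its $n$ initial states in advance, and we call these its \emph{data}.

Now take $\cT=\cT(\zeta)$ with independent uniform keys, and $\lambda=1/(100m^2\sqrt n)$. It is convenient to make the likelihood ratios bounded. Let $l$ be the density of the $n$ signs in a biased cell with respect to the uniform law, and let $\Sigma$ be their sum. Then $|\ln l|\le n\lambda^2+2\lambda|\Sigma|$. So the event $\mathcal Y=\{|l-1|\le1/(8m)\}$ contains $\{|\Sigma|\le(m+1)\sqrt n\}$. By Hoeffding's inequality, $\mathcal Y$ fails with probability at most $2e^{-m^2/2}$ under either law. The density
\[
\tilde l\doteq1+(l-1)\mathbf 1_{\mathcal Y}-\E_{\rm unif}[(l-1)\mathbf 1_{\mathcal Y}]
\]
thus satisfies $|\tilde l-1|\le1/(4m)$ and is within $4e^{-m^2/2}$ of $l$ in total variation. Using $\tilde l$ in all biased cells of all agents changes any probability by at most
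\begin{align}
4NT(m+1)e^{-m^2/2}.\label{eq:truncate}
\end{align}

For $0\le t\le T$, let $P_t$ be the law of one agent's data when the cells of $\cT(\zeta)$ in layers below $t$ have density $\tilde l$ and all other cells are uniform. By (P), $P_t$ depends only on $\zeta_1,\dots,\zeta_t$. The ratio $Z_t\doteq dP_{t+1}/dP_t$ lies in $[1/2,2]$ and involves only the data in layer $t$. For $t\ge1$, it involves only block $\zeta_t$. The next lemma shows that a test chosen without knowing $\zeta_t$ barely notices layer $t$.

\begin{lemma}\label{lem:layer}
Fix $1\le t<T$, the keys $\zeta_1,\dots,\zeta_{t-1}$, and a nonempty set $A$ of data. Then
\[
\E_{\zeta_t,\zeta_{t+1}}\big|P_{t+1}(A)-P_t(A)\big|\le3P_{t-1}(A)\sqrt{2^{-m}\ln(1/P_{t-1}(A))}.
\]
\end{lemma}
\begin{proof}
Let $\nu=P_{t-1}(\cdot|A)$, which does not depend on $\zeta_t$ or $\zeta_{t+1}$. Let $Y$ be the data in layer $t-1$, and let $X_z$ be the data in block $z$ of layer $t$. Under $P_{t-1}$, these are independent and uniform. Put $I_z=\E_{Y\sim\nu}\mathrm{KL}(\nu(X_z|Y)\,\|\,\mathrm{unif})$. The chain rule and subadditivity of entropy give
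\[
\sum\nolimits_zI_z\le\mathrm{KL}(\nu\|P_{t-1})=\ln(1/P_{t-1}(A)).
\]
We also have
\[
P_{t+1}(A)-P_t(A)=P_{t-1}(A)\,\E_\nu\big[Z_{t-1}(Y)\,(Z_t(X_{\zeta_t})-1)\big].
\]
Here $Z_{t-1}\le2$, while $Z_t-1$ has mean zero under the uniform law and oscillation at most $3/2$. Condition on $Y$ and apply the inequalities of Pinsker and Jensen. The last expectation is then at most $3\sqrt{I_{\zeta_t}/2}$ in absolute value. Averaging over the $2^m$ values of $\zeta_t$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rounds}
Every $(n,R,b)$-protocol satisfies $\Pr[\mathrm{dec}(\hat\theta)=\zeta_T]\le1/2$.
\end{lemma}
\begin{proof}
Fix the protocol's randomness and make all uploads public. At the cost \eqref{eq:truncate}, assume that each agent's data have law $P_T$. Let $A_{i,q}$ be the set of data of agent $i$ consistent with the first $q$ rounds. Given the keys and the first $q-1$ rounds, the agents' data are independent with laws $P_T(\cdot|A_{i,q-1})$. These laws generate the uploads of round $q$.

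Define an \emph{ideal} process that instead generates the uploads of round $q$ from $P_q(\cdot|A_{i,q-1})$. It is well defined because every $P_t$ has full support. In this process, the first $q$ rounds and $\zeta_1,\dots,\zeta_q$ are jointly independent of the later keys. As $R<T$, its output decodes to $\zeta_T$ with probability $2^{-m}$. It remains to compare the two processes. All expectations below refer to the ideal one.

First, the consistent sets are not too small. We have $2^{-T}\le dP_t/dP_0\le2^T$, and an upload has entropy at most $b$. Hence
\[
\E\ln\frac1{P_0(A_{i,q}|A_{i,q-1})}\le2T+\E\ln\frac1{P_q(A_{i,q}|A_{i,q-1})}\le2T+b.
\]
Summing over the earlier rounds gives, for all $q\le R$ and $1\le t<T$,
\begin{align}
b+\E\ln\frac1{P_{t-1}(A_{i,q-1})}\le b+T+(q-1)(2T+b)\le R(2T+b).\label{eq:entropy}
\end{align}

Next, fix $i$ and $q\le t<T$. The upload of round $q$ partitions $A=A_{i,q-1}$ into at most $2^b$ nonempty sets $A^z$. The total variation distance between its laws under $P_{t+1}(\cdot|A)$ and $P_t(\cdot|A)$ is at most
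\[
\frac{\sum_z|P_{t+1}(A^z)-P_t(A^z)|}{P_t(A)}\le\frac{2\sum_z|P_{t+1}(A^z)-P_t(A^z)|}{P_{t-1}(A)}.
\]
Condition on the first $q-1$ rounds and on $\zeta_1,\dots,\zeta_{t-1}$. This fixes the partition and leaves $\zeta_t,\zeta_{t+1}$ uniform. By Lemma~\ref{lem:layer} and Jensen's inequality, the conditional mean of the distance is at most
\[
6\sum_zP_{t-1}(A^z|A)\sqrt{2^{-m}\ln\frac1{P_{t-1}(A^z)}}\le6\sqrt{2^{-m}\Big(b+\ln\frac1{P_{t-1}(A)}\Big)}.
\]
By \eqref{eq:entropy}, its unconditional mean is at most $6\sqrt{2^{-m}R(2T+b)}$.

Summing over $t=q,\dots,T-1$ bounds the mean distance between the ideal and real laws of this upload. Now couple the two processes with the same keys, one upload at a time, until they first differ. Summing over $i$ and $q$ yields
\[
\Pr[\mathrm{dec}(\hat\theta)=\zeta_T]\le2^{-m}+6NRT\sqrt{2^{-m}R(2T+b)}+4NT(m+1)e^{-m^2/2}.
\]
Since $T\le3R$ and $2^m\ge(2NRb)^C$, this is at most $1/2$ for large $C$.
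\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $R<N$, and use the family above. By Lemma~\ref{lem:rounds}, there are keys for which $\mathrm{dec}(\hat\theta)\ne\zeta_T$ with probability at least $1/2$. On this event, Lemma~\ref{lem:extend} and \eqref{eq:hardJ} give
\[
\|\nabla J(\hat\theta)\|^2\ge\frac{\lambda^2}{16K^2}\cdot\frac{\iota^2}{6R}\ge\frac{m^{-C}}{nR}.
\]

Suppose now that $R\ge N$. Use \eqref{eq:policy} with $\mathcal E=\{1,2\}$, $\varphi_0=0$, $K=2$, and $\lambda=1/(8\sqrt{nN})$. Let $\varphi_1$ and $\varphi_2$ be the cosine and sine of the first coordinate. The objectives for $\cT=\{1\}$ and $\cT=\{2\}$ satisfy
\[
\|\nabla J_1\|^2+\|\nabla J_2\|^2=\lambda^2/64
\]
everywhere. So the two sets $\{\theta:\|\nabla J_k(\theta)\|^2<\lambda^2/128\}$ are disjoint.

In either MDP, the pooled data have KL divergence at most $nN\lambda^2$ from the uniform law. By Pinsker's inequality, the two data laws are within $\sqrt2/8<1/3$ in total variation. The probabilities of landing in the respective sets therefore sum to at most $4/3$. In one of the two MDPs, $\|\nabla J(\hat\theta)\|^2\ge2^{-13}/(nN)$ with probability at least $1/3$.
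\end{proof}

\section{Conclusion}

Under the assumptions of \texttt{MFPO}, $N$ agents can share the $\tO(d/\epsilon)$ trajectories needed by a stored-data method using only $\cO(N)$ rounds, whatever the target accuracy. For protocols with polynomial-size messages, the resulting tradeoff between trajectories and rounds is optimal up to logarithms in polylogarithmic dimension. The results are theoretical, and no experiments are reported. They leave open the exact dependence on $d$ and $W$, the best round complexity under polynomial local computation, and the case of agents with different environments.

\begin{thebibliography}{99}
\bibitem{yue} S. Yue, X. Hua, L. Chen, and J. Ren, ``Momentum-based federated reinforcement learning with interaction and communication efficiency,'' arXiv:2405.17471, 2024.
\bibitem{fan} X. Fan, Y. Ma, Z. Dai, W. Jing, C. Tan, and B. K. H. Low, ``Fault-tolerant federated reinforcement learning with theoretical guarantee,'' in \emph{NeurIPS}, 2021.
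\bibitem{wang} H. Wang, S. He, Z. Zhang, F. Miao, and J. Anderson, ``Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments,'' in \emph{ICML}, 2024.
\bibitem{paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, ``Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds,'' arXiv:2610.03165, 2026.
\bibitem{montenegro} A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli, ``Reusing trajectories in policy gradients enables fast convergence,'' in \emph{ICML}, 2026, arXiv:2506.06178.
\bibitem{metelli} A. M. Metelli, A. Russo, and M. Restelli, ``Subgaussian and differentiable importance sampling for off-policy evaluation and learning,'' in \emph{NeurIPS}, 2021.
\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{ICML}, 2014.
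\bibitem{jordan} M. I. Jordan, J. D. Lee, and Y. Yang, ``Communication-efficient distributed statistical inference,'' \emph{J. Amer. Statist. Assoc.}, vol. 114, 2019.
\bibitem{murata} T. Murata and T. Suzuki, ``Bias-variance reduced local SGD for less heterogeneous federated learning,'' in \emph{ICML}, 2021.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{NeurIPS}, 2022.
\bibitem{vavasis} S. A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, vol. 3, 1993.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{hz} A. Hollender and M. Zampetakis, ``The computational complexity of finding stationary points in non-convex optimization,'' \emph{Math. Program.}, vol. 213, 2025.
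\bibitem{ou} W. Ou, A. Paudice, and X. Wang, ``Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization,'' arXiv:2612.42959.
\bibitem{zhou} H. Zhou, C. Liu, and T. Suzuki, ``Gradient descent is optimal for nonconvex optimization when $d\ge7$,'' arXiv:2612.39689, 2026.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{shamir} O. Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{NeurIPS}, 2014.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{xu} P. Xu, F. Gao, and Q. Gu, ``Sample efficient policy gradient methods with recursive variance reduction,'' in \emph{ICLR}, 2020.
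\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.
\end{thebibliography}

\end{document}
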